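# Unimodality of the Operating Characteristic of Multistage Hypothesis Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multistage test of a two-sided or interval hypothesis can err in two directions. As the parameter grows, one error probability rises and the other falls. In this paper, we determine the shape of their sum. Call a test *coherent* if it never rejects on a value of the estimate on which it could have accepted earlier. We prove that every coherent test has a unimodal operating characteristic in the binomial, hypergeometric, Poisson, normal, gamma and variance-ratio models. The same holds in Student's model under a slightly stronger condition, and some strengthening is necessary there. The boundaries may be asymmetric, the sample sizes are arbitrary, and early acceptance may depend on the whole history. Consequently, the worst risk over an interval is attained at an endpoint, and a locally unbiased coherent test with finitely many stages is unbiased. The theorem fails in general exponential families, and it fails if the two errors receive unequal weights.

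## 1 Introduction

Suppose that a real parameter $\theta\in\Theta$ is to be assigned to one of $m$ consecutive intervals $\mathscr H_0,\dots,\mathscr H_{m-1}$ by sampling in stages. Given indifference zones $(\theta_i',\theta_i'')$, $i=1,\dots,m-1$, around the division points, one requires
$$\Pr\{\text{Reject }\mathscr H_i\mid\theta\}\le\delta_i\qquad\text{for all }\theta\in\varTheta_i=\Theta\cap[\theta_i'',\theta_{i+1}'],\tag{1}$$
where $\theta_0''=-\infty$ and $\theta_m'=\infty$.

Chen [4] constructed plans for this problem and tuned them numerically to satisfy (1). For the two outer hypotheses the risk is monotone, so one evaluation suffices. For an inner hypothesis, he bounds the risk on subintervals and searches $\varTheta_i$ adaptively. He reports that the maximum is often found at an endpoint [4, Section 3.3]. This suggests a question: *when is the probability of accepting an inner hypothesis a unimodal function of $\theta$?*

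The results known to us do not answer it. First, for a fixed sample size, unimodality follows from total positivity [2, 9]. We shall see that the decision probabilities of a two-stage normal test need not be totally positive. Second, generalized sequential probability ratio tests have monotone power under a monotone likelihood ratio [6, 7]. This covers two-sided tests that can be reduced to one-sided tests by symmetry. Third, for a normal mean, Prékopa's theorem [11] gives log-concavity if there is no early acceptance. With early acceptance, the set of accepted paths is generally not convex. Fourth, the unimodal-likelihood arguments of [4, Lemma 2] and [5, Theorem 3] give monotonicity of each directional error separately, but not the shape of their sum. The monotonicity studied by Brown and Greenshtein [3] concerns the form of two-sided Bayes rules.

In this paper, we give a condition for unimodality with the following features:

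i) It can be read directly from the table of boundaries.

ii) It needs no symmetry and no assumption of small error probabilities or large samples.

iii) It allows early acceptance, including randomized and history-dependent rules.

iv) It applies to all the specific distributions treated in Sections 4–6 of [4], including those of the $F$ and $t$ statistics.

Section 2 states the main theorem. Section 3 applies it to risk control and unbiasedness, and gives a complementary result for any number of hypotheses. Section 4 shows that the assumptions cannot be dropped, and Section 5 concludes. The theorems are proved in the Appendices.

We use the following terms and notation. A *split* of a set of real numbers is a partition into a lower and an upper part, either of which may be empty. A function $F$ is *unimodal* if, for some split, it is non-decreasing on the lower part and non-increasing on the upper part. Equivalently, $F(y)\ge\min\{F(x),F(z)\}$ whenever $x<y<z$, so unimodality passes to pointwise limits. A differentiable function on an interval is *pseudo-concave* if its derivative is nonnegative to the left of each zero of the derivative and nonpositive to the right. Such a function is unimodal, and each stationary point is a global maximum.

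The standard normal distribution function and density are $\Phi$ and $\phi$, and $\Phi(-\mathcal Z_\alpha)=\alpha$. We write $u_+=\max\{u,0\}$ and read $u_+^0$ as the indicator of $u>0$. The symbols $\Gamma_a$, $\chi_\nu$ and $Y_{a,b}$ denote standard gamma, chi and beta variables, with $Y_{a,0}=1$. Distinct such variables in one formula are independent.

## 2 Coherent Tests and Their OC Functions

### 2.1 Sampling Models

There are $s\le\infty$ stages. At stage $\ell$ we observe a statistic $T_\ell$ and form an estimate $\hat\theta_\ell$, which is an increasing function of $T_\ell$. Sample sizes $n_1<n_2<\cdots$ are deterministic.

**(M1) Proportion.** $T_\ell$ is the number of successes in $n_\ell$ Bernoulli trials, or in $n_\ell$ draws without replacement from a population of size $N$. The success proportion is $\theta$, and $\hat\theta_\ell=T_\ell/n_\ell$.

**(M2) Poisson rate.** $T_\ell$ is the count of a Poisson process of rate $\theta$ at time $n_\ell>0$, and $\hat\theta_\ell=T_\ell/n_\ell$. This includes life testing.

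**(M3) Normal mean with known variance.** $T_\ell=\hat\theta_\ell$ is the mean of $n_\ell$ observations.

**(M4) Gamma scale.** The sequence $U_\ell$ has independent gamma increments of scale $\theta$, and $U_\ell$ has shape $p_\ell$, where $0<p_1\le p_2\le\cdots$. We put $T_\ell=\ln U_\ell$ and $\hat\theta_\ell=U_\ell/p_\ell$. This includes an exponential mean. It also includes a normal variance, with the sum of squares divided by its degrees of freedom.

**(M5) Ratio of scales.** $U_\ell$ and $V_\ell$ are independent sequences as in (M4), with shapes $p_\ell$ and $q_\ell$ and scale ratio $\theta$. We put $T_\ell=\ln(U_\ell/V_\ell)$ and $\hat\theta_\ell=q_\ell U_\ell/(p_\ell V_\ell)$. This includes the ratio of two normal variances, with known or unknown means.

**(M6) Normal mean with unknown variance.** Here $\theta=\mu/\sigma$ and $n_1\ge2$. With $S_n=\sum_{i\le n}(X_i-\bar X_n)^2$, we put $T_\ell=\bar X_{n_\ell}/\sqrt{S_{n_\ell}}$ and $\hat\theta_\ell=\sqrt{n_\ell}\,T_\ell$.

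Except for a finite population, $\Theta$ is an open interval.

### 2.2 Stopping and Decision Rules

A test is specified by nonempty intervals $J_\ell$, sets $I_\ell\subseteq J_\ell$, and a rule of the following form.

> *If sampling reaches stage $\ell$, reject if and only if $\hat\theta_\ell\notin J_\ell$. If $\hat\theta_\ell\in I_\ell$, the test may stop and accept. Whether it does so can depend measurably on $T_1,\dots,T_\ell$ and on independent randomization. Otherwise sampling continues.*

If $s<\infty$, then $I_s=J_s$ and the last stage accepts whenever it does not reject. The operating characteristic (OC) is
$$\mathrm{OC}(\theta)=\Pr\{\text{the test never rejects}\mid\theta\}.$$
It equals the acceptance probability whenever the test terminates almost surely.

In (M1)–(M5), we call the test **coherent** if
$$I_j\subseteq J_\ell\qquad\text{for all }j<\ell.\tag{2}$$
For example, (2) holds if the outer boundaries contract and the inner wedge widens on the scale of the estimate, as in the usual power-family designs [10]. Monotone boundaries are not required, however.

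In (M6), put $\lambda_\ell=\sqrt{1-1/n_\ell}$. We call the test **coherent** if
$$\lambda_jI_j\subseteq J_\ell\quad\text{and}\quad I_j\subseteq\lambda_\ell J_\ell\qquad\text{for all }j<\ell.\tag{3}$$
The quantity $\lambda_\ell\hat\theta_\ell$ is the estimate obtained with variance divisor $n_\ell-1$ in place of $n_\ell$. Thus (3) asks that (2) hold when one stage uses one divisor and the other stage uses the other.

### 2.3 Shape of the OC Function

**Theorem 1.** *For every coherent test in any of the models (M1)–(M6), the following statements hold.*

*(I) The OC function is unimodal on $\Theta$.*

*(II) If $s<\infty$ and $\Theta$ is an interval, the OC function is pseudo-concave.*

The proof occupies Appendices A–D. It follows the conditional probability of not yet having rejected, given the current statistic. At each stage this function is first smoothed. Outside $J_\ell$, it is then replaced by the conditional probability of earlier acceptance. In (M1)–(M3), coherence makes the replacement slope in the right direction, and both operations preserve unimodality.

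In (M4)–(M6), the smoothing kernels can be singular, and their modes are displaced from the estimate. We therefore propagate a weaker property, defined through one-sided averages, which still implies the theorem.

## 3 Applications

### 3.1 Two-sided and Interval Tests

**Corollary 1.** *Consider a coherent test, and let $a<b$ belong to $\Theta$.*

*(I) The largest rejection probability on $\Theta\cap[a,b]$ is attained at $a$ or at $b$.*

*If $s<\infty$ and $\Theta$ is an interval, the following also hold.*

*(II) If $\mathrm{OC}'(\theta_0)=0$, the test is unbiased for $\theta=\theta_0$ against $\theta\ne\theta_0$.*

*(III) If $\mathrm{OC}(a)=\mathrm{OC}(b)=\gamma$, then $\mathrm{OC}\ge\gamma$ on $[a,b]$ and $\mathrm{OC}\le\gamma$ elsewhere.*

Statements (I) and (II) are immediate from Theorem 1. For (III), Rolle's theorem gives a stationary point in $(a,b)$, and the OC function is monotone on each side of it.

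Statement (III) says that the test is unbiased for $\theta\in[a,b]$. It also says that declaring equivalence upon acceptance gives an unbiased equivalence test of exact size $\gamma$.

### 3.2 Tests of Three Hypotheses

The plans in [4, Theorems 2 and 3] have finitely many stages and accept $\mathscr H_i$ as soon as
$$g_{\ell,i}<\hat\theta_\ell\le f_{\ell,i+1},\tag{4}$$
where $g_{\ell,0}=-\infty$ and $f_{\ell,m}=\infty$. Their thresholds are
$$f_{\ell,i}=\min\{u,(u+v)/2\},\qquad g_{\ell,i}=\max\{v,(u+v)/2\},\tag{5}$$
where $u$ and $v$ depend on nominal levels $\alpha_i,\beta_i$. The last sample size is large enough to force a decision. For a normal mean with variance $\sigma^2$,
$$u=\theta_i''-\sigma\mathcal Z_{\beta_i}/\sqrt{n_\ell},\qquad v=\theta_i'+\sigma\mathcal Z_{\alpha_i}/\sqrt{n_\ell}.\tag{6}$$

The Chernoff-type plans use the Kullback–Leibler divergence $\mathscr K(z,\theta)$ of the law with mean $z$ from the law with mean $\theta$. There $u$ is the largest attainable $z\le\theta_i''$ with $n_\ell\mathscr K(z,\theta_i'')\ge\ln(1/\beta_i)$. Likewise, $v$ is the smallest attainable $z\ge\theta_i'$ with $n_\ell\mathscr K(z,\theta_i')\ge\ln(1/\alpha_i)$. If no such $z$ exists, the corresponding threshold is infinite.

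For $m=3$, the middle hypothesis is tested with $J_\ell=(f_{\ell,1},g_{\ell,2}]$ and $I_\ell=(g_{\ell,1},f_{\ell,2}]$. Theorem 1 gives the following.

**Corollary 2.** *In (M1)–(M5), let $m=3$ and suppose that $f_{\ell,1}\le g_{j,1}$ and $f_{j,2}\le g_{\ell,2}$ for all $j<\ell$. Then $\Pr\{\text{Accept }\mathscr H_1\mid\theta\}$ is unimodal. In particular, (1) holds for $i=1$ if and only if it holds at $\theta_1''$ and $\theta_2'$.*

The condition is satisfied if there are constants $c_i$ with $f_{\ell,i}\le c_i\le g_{\ell,i}$ for all $\ell$. For (6) with $\alpha_i=\beta_i$, one can take $c_i=(\theta_i'+\theta_i'')/2$.

A Chernoff-type plan with arbitrary levels can be made coherent by changing only its tie rule. Define $c_i\in(\theta_i',\theta_i'')$ and $n_i^*$ by
$$n_i^*\mathscr K(c_i,\theta_i')=\ln(1/\alpha_i),\qquad n_i^*\mathscr K(c_i,\theta_i'')=\ln(1/\beta_i).$$
For $n_\ell<n_i^*$ we have $u<c_i<v$. For $n_\ell\ge n_i^*$, set both thresholds equal to $c_i$. Every decision then still satisfies its defining divergence inequality.

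### 3.3 Arbitrarily Many Hypotheses

For $m\ge4$, the rejection region of an inner hypothesis can have gaps, and Theorem 1 need not apply. The midpoint in (5) can also violate coherence. An elementary convexity argument recovers the endpoint property if the nominal levels are not too large.

**Theorem 2.** *Consider a plan (4)–(5), and let $1\le i\le m-2$.*

*(I) For the normal thresholds (6), if all nominal levels are at most $\Phi(-1)\approx0.1587$, then $\Pr\{\text{Reject }\mathscr H_i\mid\theta\}$ is convex on $\varTheta_i$.*

*(II) For Bernoulli or Poisson sampling with Chernoff-type thresholds, if all nominal levels are at most $1/e$, this probability is convex on $\varTheta_i$ as a function of the natural parameter.*

*In both cases its maximum over $\varTheta_i$ is attained at an endpoint.*

*(III) The constant in (I) is sharp. For every $\alpha>\Phi(-1)$, there is a two-stage normal plan with $m=5$ and all levels at most $\alpha$ whose risk at the center of $\varTheta_2$ exceeds its risk at both endpoints.*

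The proof is in Appendix E.

## 4 Role of the Assumptions

**Theorem 3.** *Two-stage tests of the form in Section 2.2 can behave as follows.*

*(I) In (M3), for every $\varepsilon>0$, there is a test with a non-unimodal OC function for which $I_1$ lies within distance $\varepsilon$ of $J_2$.*

*(II) In (M6), there is a test satisfying (2) whose OC function is not unimodal.*

*(III) In a natural exponential family on four points, there is a test based on sample means, with no early acceptance, whose OC function is not unimodal.*

*(IV) In (M3), for any unequal positive weights $w_0,w_2$, there is a coherent test for which*
$$-w_0\Pr\{\text{reject below}\mid\theta\}-w_2\Pr\{\text{reject above}\mid\theta\}$$
*is not unimodal.*

The proof is in Appendix F.

By (III), a unimodal likelihood and a monotone likelihood ratio do not suffice for Theorem 1. By (IV), the probabilities of the three ordered decisions need not form a totally positive kernel of order three. Such a stochastic kernel would map $(-w_0,0,-w_2)$ to a unimodal function [9].

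## 5 Conclusion

We have shown that coherent multistage tests retain the unimodal OC function of fixed-sample interval tests in six standard models. For these tests, checking the risk over an interval takes two evaluations. With finitely many stages, unbiasedness reduces to one equation.

Coherence is a sufficient condition, and we do not claim that it is necessary for an individual test. We have not settled whether Theorem 1 extends to all exponential families with log-concave densities.

## Appendix A. Preliminary Results

The first lemma is the classical single-crossing property [9].

**Lemma 1.** *Let $k\ge0$ satisfy $k(x,y)k(x',y')\ge k(x,y')k(x',y)$ for $x<x'$ and $y<y'$. Let $G$ be bounded and unimodal, and suppose that $F(x)=\int k(x,y)\,dG(y)$ converges absolutely. Then $F$ never passes from negative to positive values. If $k>0$, then $F\ge0$ to the left of each of its zeros and $F\le0$ to the right.*

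*Proof.* Let $P$ and $Q$ be the integrals against the positive and negative parts of $dG$. The positive part lies to the left of the negative part. Hence $P(x)Q(x')\ge P(x')Q(x)$ for $x<x'$, and both assertions follow. $\square$

For a sequence, $dG$ means $\Delta G(y)=G(y+1)-G(y)$. If $\xi$ has a positive log-concave density $f$, the choice $k(x,y)=f(y-x)$ gives a form of Ibragimov's theorem [8]:
$$G\text{ bounded and unimodal}\quad\Longrightarrow\quad x\mapsto\mathbb E\,G(x+\xi)\text{ is pseudo-concave}.\tag{7}$$

**The recursion.** Imagine that observations continue after the test stops. In each model, for $j<\ell$, the conditional law of $(T_1,\dots,T_j)$ given $(T_j,T_\ell)$ depends only on $T_j$, and not on $\theta$. The law of $T_j$ given $T_\ell=x$ is a kernel $K_{j\ell}(x,dy)$, also free of $\theta$. These are the standard properties of sufficiency and transitivity [1, 7]. The kernels are displayed below.

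Given $T_\ell=x$, define the conditional probabilities

- $A_\ell(x)$, of acceptance before stage $\ell$;
- $B_\ell(x)$, of no rejection before stage $\ell$;
- $\tilde B_\ell(x)$, of no rejection up to and including stage $\ell$.

Put $a_j(y)=\Pr\{\text{acceptance at stage }j\mid T_j=y\}$. This vanishes unless the corresponding estimate lies in $I_j$. Let $\mathcal L_\ell,\mathcal J_\ell,\mathcal R_\ell$ be the sets of values of $T_\ell$ whose estimates lie below, in, and above $J_\ell$. Then $A_\ell\le B_\ell$, $B_1=1$, and
$$B_\ell=K_{\ell-1,\ell}\tilde B_{\ell-1},\qquad A_\ell=\sum_{j<\ell}K_{j\ell}a_j,\qquad\tilde B_\ell=\begin{cases}B_\ell&\text{on }\mathcal J_\ell,\\A_\ell&\text{elsewhere}.\end{cases}\tag{8}$$
In the continuous models, we identify functions that agree almost everywhere.

**One-sided averages.** For a bounded function $B$ at stage $\ell$, define $B^-$ and $B^+$ as follows. In (M1)–(M3), put $B^-=B^+=B$.

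In (M5), with $p=p_\ell$ and $q=q_\ell$, put
$$B^-(x)=p\int_0^\infty B(x-u)e^{-pu}\,du,\qquad B^+(x)=q\int_0^\infty B(x+u)e^{-qu}\,du.$$
In (M4), use the same formulas with an arbitrary $q>0$ that does not depend on $\ell$.

In (M6), with $\nu=n_\ell-1$, let
$$R_\nu B(x)=\nu\int_1^\infty B(xu)u^{-\nu-1}\,du.$$
Put $(B^-,B^+)=(R_\nu B,B)$ on $x<0$, and $(B^-,B^+)=(B,R_\nu B)$ on $x>0$.

In every case, $B^-(x)$ uses only values of $B$ at or to the left of $x$, and $B^+(x)$ only values at or to the right. Let $\mathcal U_\ell$ be the class of bounded $B$ for which, for some split, **$B^-$ is non-decreasing on the lower part and $B^+$ is non-increasing on the upper part**.

**Lemma 2.** *Theorem 1 holds in a given model if the following are true.*

*(a) $K_{\ell-1,\ell}$ maps $\mathcal U_{\ell-1}$ into $\mathcal U_\ell$.*

*(b) $A_\ell^-$ is non-decreasing on $\mathcal L_\ell$, and $A_\ell^+$ is non-increasing on $\mathcal R_\ell$.*

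*(c) For $B\in\mathcal U_\ell$, the function $\theta\mapsto\mathbb E_\theta B(T_\ell)$ is pseudo-concave, or unimodal in the case of a finite population.*

*In (M4), it suffices to prove (a) and (b) for every $q$, and (c) for functions that belong to the class for every $q$.*

*Proof.* We first show that $B_\ell\in\mathcal U_\ell$ implies $\tilde B_\ell\in\mathcal U_\ell$. Drop the index $\ell$, and let $\mathcal S$ be the lower part of a split for $B$. We claim that $\tilde B^-$ is non-decreasing on $\mathcal L\cup(\mathcal J\cap\mathcal S)$.

On $\mathcal L$ it equals $A^-$, so (b) applies. If $\mathcal J\cap\mathcal S$ is nonempty, then $\mathcal L\subseteq\mathcal S$. Write
$$\tilde B^-=B^--(B-\tilde B)^-.$$
The function $B-\tilde B$ is nonnegative and vanishes on $\mathcal J$. Its left average on $\mathcal J$ is therefore $0$, $Ce^{-px}$ or $C(-x)_+^\nu$, according to the model, with $C\ge0$. This average is non-increasing on $\mathcal J$ and does not jump upward from $\mathcal L$ to $\mathcal J$. Since $B^-$ is non-decreasing on $\mathcal S$, the claim follows.

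By reflection, $\tilde B^+$ is non-increasing on $(\mathcal J\setminus\mathcal S)\cup\mathcal R$. Thus $\tilde B\in\mathcal U$.

By (8), (a) and induction, $\tilde B_\ell\in\mathcal U_\ell$ for all $\ell$. If $s<\infty$, then $\mathrm{OC}(\theta)=\mathbb E_\theta\tilde B_s(T_s)$, and (c) applies. If $s=\infty$, the OC function is the pointwise limit of $\mathbb E_\theta\tilde B_\ell(T_\ell)$. $\square$

## Appendix B. Proof of Theorem 1 for (M1)–(M3)

Here $\mathcal U_\ell$ is the class of bounded unimodal functions. Write $r=n_j<n=n_\ell$.

**Model (M1).** The kernel is
$$K(x,y)=\binom xy\binom{n-x}{r-y}\Big/\binom nr.$$
It is a composition of kernels with $n=r+1$, for which
$$\Delta(KB)(x)=\frac{x\,\Delta B(x-1)+(r-x)\,\Delta B(x)}{r+1}.$$
If $\Delta B(y)\ge0$ for $y<x_0$ and $\Delta B(y)\le0$ for $y\ge x_0$, this expression is nonnegative for $x<x_0$ and nonpositive for $x>x_0$. This proves (a).

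For fixed $y$, the kernel is positive on $y\le x\le n-r+y$, an interval containing $ny/r$. Within it, $K(x+1,y)\ge K(x,y)$ if and only if $r(x+1)\le(n+1)y$, with equality in one exactly when there is equality in the other. Hence $K(\cdot,y)$ is non-decreasing where $x/n\le y/r$ and non-increasing where $x/n\ge y/r$. Together with (2) and (8), this proves (b).

For Bernoulli trials, (c) follows from Lemma 1 and
$$\frac d{d\theta}\mathbb E_\theta B(T_\ell)=n\sum_y\Delta B(y)\binom{n-1}y\theta^y(1-\theta)^{n-1-y}.$$
For a finite population, apply (a) up to sample size $N$, where the count equals $N\theta$.

**Model (M2).** With $\rho=r/n$, the kernel is $K(x,y)=\binom xy\rho^y(1-\rho)^{x-y}$. It satisfies the hypothesis of Lemma 1, and $\Delta(KB)=\rho K(\Delta B)$. This gives (a).

For $x\ge y$, the ratio $K(x+1,y)/K(x,y)$ is at least one if and only if $\rho(x+1)\le y$. This gives (b) as before. Finally, (c) follows from Lemma 1 and
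$$\frac d{d\theta}\mathbb E_\theta B(T_\ell)=n\sum_y\Delta B(y)\,e^{-n\theta}\frac{(n\theta)^y}{y!}.$$

**Model (M3).** The kernel is normal with mean $x$ and variance $\sigma^2(1/r-1/n)$. Its density at $y$ increases in $x$ for $x<y$ and decreases for $x>y$. This gives (b). Statements (a) and (c) follow from (7). $\square$

## Appendix C. Proof of Theorem 1 for (M4) and (M5)

By beta–gamma independence,
$$K_{j\ell}B(x)=\mathbb E\,B\big(x+\ln Y_{p_j,\,p_\ell-p_j}-\ln Y_{q_j,\,q_\ell-q_j}\big).$$
The kernel for (M4) is the case $q_j=q_\ell=q$. We also have
$$B^-(x)=\mathbb E\,B(x+\ln Y_{p,1}),\qquad B^+(x)=\mathbb E\,B(x-\ln Y_{q,1}).$$
We shall use the identity in law $Y_{a,b}Y_{a+b,c}=Y_{a,b+c}$.

Put $H=B^+-B^-$ and $G=(B^-)^+=(B^+)^-$. The relations $(B^-)'=p(B-B^-)$ and $(B^+)'=q(B^+-B)$ give
$$G'=\frac{pq}{p+q}H,\qquad H'-qH=-\frac{p+q}p(B^-)',\qquad H'+pH=\frac{p+q}q(B^+)'.\tag{9}$$

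Suppose that $B$ belongs to the class with parameters $(p,q)$. Then $H$ is Lipschitz, and (9) shows that $H'\le\max\{qH,-pH\}$ almost everywhere. With $H_1=H_+$ and $H_2=(-H)_+$, it follows that
$$e^{-qx}H_1(x)\text{ is non-increasing},\qquad e^{px}H_2(x)\text{ is non-decreasing}.\tag{10}$$
Hence there is $x_0\in[-\infty,\infty]$ such that $H_2=0$ to its left and $H_1=0$ to its right. In particular, $G$ is unimodal.

**Proof of (a).** By reflection and composition, it suffices to increase $p$ to $p+\delta$, where $0<\delta\le1$. Let $B_*(x)=\mathbb E\,B(x+\ln Y_{p,\delta})$, and form $H_*$ and $G_*$ with parameters $(p+\delta,q)$.

The products $Y_{p,\delta}Y_{p+\delta,1}$ and $Y_{p,1}Y_{p+1,\delta}$ have the same law. Therefore $G_*(x)=\mathbb E\,G(x+\ln Y)$ with $Y=Y_{p+1,\delta}$. By (9), $H_*(x)$ is a positive constant times $\mathbb E\,H(x+\ln Y)$.

For $x<x_0$, only $H_1$ contributes, because $Y\le1$. By (10), $e^{-qx}H_*(x)$ is non-increasing there. By (9), $B_*^-$ is non-decreasing there.

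For $x>x_0$, put $t=e^x$. Then, for a constant $C>0$,
$$t^{p+\delta}\,\mathbb E\,H_1(x+\ln Y)=C\int_0^{e^{x_0}}H_1(\ln u)\,u^p(t-u)^{\delta-1}\,du.$$
This is non-increasing in $t$, since $\delta\le1$. By (10), $t^{p+\delta}\,\mathbb E\,H_2(x+\ln Y)$ is non-decreasing. Thus $e^{(p+\delta)x}H_*(x)$ is non-increasing for $x>x_0$. By (9), so is $B_*^+$. This proves (a).

**Proof of (b).** By reflection, we need only consider $A_\ell^-$. Write $(p',q')=(p_j,q_j)$ and $(p,q)=(p_\ell,q_\ell)$. Then
$$(K_{j\ell}a_j)^-(x)=\int a_j(y)f(y-x)\,dy,$$
where $f$ is the density of $\ln Y_{p',\,p-p'+1}-\ln Y_{q',\,q-q'}$.

If $x\in\mathcal L_\ell$ and $a_j(y)>0$, coherence gives $e^{y-x}>r_0$, where $r_0=p'q/(q'p)$. It therefore suffices to show that $f(\ln r)$ is non-increasing for $r>r_0$. We may assume that $p>p'$ and $q>q'$. The remaining cases follow by weak convergence, which preserves concavity of a distribution function on an open half-line.

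Put $Y=Y_{q',\,q-q'}$, and define
$$\varphi(u)=u^{p'}(1-u)_+^{p-p'},\qquad\psi(u)=u\varphi'(u)=\varphi(u)\frac{p'-pu}{1-u}.$$
Up to a constant, $f(\ln r)=\mathbb E\,\varphi(rY)$. This is absolutely continuous in $\ln r$, with derivative $\mathbb E\,\psi(rY)$ almost everywhere.

Fix $r>r_0$ with $r\ne1$. Integrating the derivative of $\varphi(rv)v^{q'}(1-v)^{q-q'}$ over $(0,1)$ gives
$$\mathbb E\big[\psi(rY)(1-Y)+\varphi(rY)(q'-qY)\big]=0.$$
Since $r>r_0$, we have $q'-qv\ge(q'/p')(p'-prv)$. Hence
$$\mathbb E[\psi(rY)w(Y)]\le0,\qquad\text{where }w(v)=1-v+\frac{q'}{p'}(1-rv).$$

The function $\psi(rv)$ changes sign from positive to negative at $v_0=p'/(pr)$. We have $v_0<\min\{1,1/r\}$, so $w(v_0)>0$. As $w$ is decreasing, $\psi(rv)\{w(v)-w(v_0)\}\ge0$ for all $v$. Thus $w(v_0)\,\mathbb E\,\psi(rY)\le0$, which proves (b).

**Proof of (c).** In (M5),
$$\mathbb E_\theta B(T_\ell)=\mathbb E\,G(\ln\theta+\ln\Gamma_{p+1}-\ln\Gamma_{q+1}).$$
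The random term has a positive log-concave density, so (7) applies.

In (M4), $G=(B^-)^+$ is unimodal for every $q$. Letting $q\to\infty$ shows that the continuous function $B^-$ is unimodal. Now apply (7) to $\mathbb E_\theta B(T_\ell)=\mathbb E\,B^-(\ln\theta+\ln\Gamma_{p+1})$. $\square$

## Appendix D. Proof of Theorem 1 for (M6)

Take $\sigma=1$, and consider sample sizes $2\le r<n$. Put $\nu=r-1$ and $d=n-r-1$. By the Helmert decomposition, if the statistic at size $n$ equals $x$, the statistic at size $r$ is distributed as $(x+\kappa z)/\rho$. Here $\kappa=\sqrt{1/r-1/n}$ and
$$(\rho,z)=\frac{(\chi_\nu,Z)}{\sqrt{\chi_\nu^2+Z^2+\chi_d^2}},$$
with $Z$ an independent standard normal variable and $\chi_0=0$.

The classes $\mathcal U$ are invariant under rescaling, so we measure both statistics in units of $\kappa$. Write $K^{\nu,d}B(x)=\mathbb E\,B((x+z)/\rho)$. Since $R_\nu B(x)=\mathbb E\,B(x/\sqrt{Y_{\nu/2,1}})$, beta–gamma independence gives
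$$R_{\nu+d+1}K^{\nu,d}=K^{\nu,d+2}=K^{\nu+2,d}R_\nu.\tag{11}$$

Let $W_d$ be one coordinate of a uniform point on the unit sphere of $\mathbb R^{d+1}$. In particular, $W_0=\pm1$ and $W_2$ is uniform on $[-1,1]$. Put $D=\sqrt{1+y^2-x^2}$ and
$$\pi_{\nu,d}(x,y)=D^{d-1}\,\mathbb E\,(xy+DW_d)_+^{\nu-1}$$
for $x^2<1+y^2$. Set $\pi_{\nu,d}=0$ otherwise.

**Lemma 3.** *Up to positive factors free of $x$, the density of $y\rho-z$ at $x$ is $\pi_{\nu,d}(x,y)$, and the density of $(x+z)/\rho$ at $y$ is $\pi_{\nu+1,d}(x,y)$.*

*Proof.* The law of $(\rho,z)$ is that of two coordinates of a uniform point on the unit sphere of $\mathbb R^{d+2}$, reweighted by $\rho_+^{\nu-1}$. Rotate these two coordinates. Before reweighting, $y\rho-z$ has density proportional to $D^{d-1}$. Given $y\rho-z=x$, the coordinate $\rho$ is distributed as $(xy+DW_d)/(1+y^2)$. This proves the first assertion. The substitution $x=y\rho-z$ has Jacobian $\rho$, which gives the second. $\square$

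For fixed $\nu$, we shall use the following multiples of $\pi_{\nu+2,0}$ and $\pi_{\nu,2}$:
$$k_y(x)=\frac{(xy+D)_+^{\nu+1}+(xy-D)_+^{\nu+1}}D,\qquad h_y(x)=(xy+D)_+^\nu-(xy-D)_+^\nu.$$
For $y\ge0$, both are positive precisely on $(-1,\sqrt{1+y^2})$. Also, $k_{-y}(x)=k_y(-x)$ and $h_0(x)=(1-x^2)_+^{\nu/2}$.

**Lemma 4.** *If $0\le t\le y$, then $k_y/h_t$ is non-decreasing on $(-1,\sqrt{1+t^2})$. If $y\le0$, then $k_y/h_0$ is non-increasing on $(-1,1)$.*

*Proof.* For $y\ge0$, put $e_y=xy+D$ and $b_y=(xy-D)_+/e_y$. Then
$$\frac{k_y}{h_t}=\Big(\frac{e_y}{e_t}\Big)^{\nu}\Big(1+\frac{xy}D\Big)\frac{1+b_y^{\nu+1}}{1-b_t^\nu}.$$
The quantity $xy/D$ is non-decreasing in $x$, and hence so are $b_y$ and, likewise, $b_t$. Direct differentiation gives $\partial_x\partial_y\ln e_y=D^{-3}>0$, so $e_y/e_t$ is also non-decreasing. All three factors are positive, which proves the first assertion. The second follows by reflection. $\square$

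**Structure of the class.** For $G=R_\nu B$ we have $xG'=\nu(G-B)$ away from zero. Therefore, in the sense of distributions on each half-line,
$$\nu\,dB=-x|x|^{\nu-1}\,d\big(|x|^{1-\nu}G'\big).\tag{12}$$

Let $B$ belong to the class with index $\nu$. By reflection, assume that its split point is $c\in[0,\infty]$. Then $G$ is non-decreasing on $(-\infty,0)$ and non-increasing on $(c,\infty)$. On $(0,c)$, $B$ is non-decreasing, so $x^{1-\nu}G'$ is non-increasing by (12). If $c>0$, we also have $G(0-)\le B(0+)=G(0+)$. Finally, $x^{1-\nu}G'=O(x^{-\nu})$ at infinity.

It follows that $G$ is unimodal, with a split point $x_0\in[0,c]$, and that
$$dG=\mu_1+\mu_2-\mu_3.\tag{13}$$
Here $\mu_1\ge0$ is supported in $(-\infty,0]$, and $\mu_3\ge0$ is supported in $[x_0,\infty)$. The measure $\mu_2$ is a nonnegative mixture of the measures $y^{\nu-1}\mathbf 1_{(0,t)}(y)\,dy$ with finite $t\in(0,x_0]$.

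**Proof of (a).** It suffices to add one observation. Let $B_*=K^{\nu,0}B$ and $G_*=R_{\nu+1}B_*$. By (11), $G_*=K^{\nu+2,0}G$. By Lemma 3, $G_*$ is absolutely continuous, and a point mass of $dG$ at $y$ contributes a positive multiple of $k_y$ to $G_*'$.

The measure $y^{\nu-1}\mathbf 1_{(0,t)}\,dy$ is proportional to $d(R_\nu\mathbf 1_{(t,\infty)})$. By (11) and Lemma 3, it contributes a positive multiple of $h_t$. Thus (13) gives $G_*'=P-Q$, where

- $P$ is a nonnegative mixture of the $k_y$ with $y\le0$ and the $h_t$ with $0<t\le x_0$;
- $Q$ is a nonnegative mixture of the $k_y$ with $y\ge x_0$.

Suppose that $\mu_3\ne0$. We have $Q=0$ to the left of $-1$, and $P=0$ to the right of $\sqrt{1+x_0^2}$. Between these points, Lemma 4 shows that each constituent of $P$ divided by each constituent of $Q$ is non-increasing. Integrating the cross-multiplied inequalities shows that $P/Q$ is non-increasing there.

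Hence there is $c_*\ge-1$ with $P>Q$ on $(-1,c_*)$ and $P\le Q$ on $(c_*,\infty)$. If $\mu_3=0$, take $c_*=\infty$ and read $Q/P$ as zero. In either case, $G_*$ is non-decreasing before $c_*$ and non-increasing after it. It remains to examine $B_*$ between $0$ and $c_*$.

Suppose that $c_*>0$. For $x>0$, the function
$$x^{-\nu}h_y(x)=(y+D/x)^\nu-(y-D/x)_+^\nu$$
is non-increasing when $y\ge0$. When $y\le0$, Lemma 4 shows that $k_y$ is non-increasing for $x>0$. Consequently,
$$x^{-\nu}G_*'=x^{-\nu}P\,(1-Q/P)$$
is a product of nonnegative non-increasing functions on $(0,c_*)$. By (12) with index $\nu+1$, $B_*$ is non-decreasing there.

Suppose that $c_*<0$. Lemma 4 with $t=0$ shows that $Q$ is non-decreasing on $(-1,0)$. Consequently,
$$-|x|^{-\nu}G_*'=|x|^{-\nu}Q\,(1-P/Q)$$
is non-decreasing on $(c_*,0)$. By (12), $B_*$ is non-increasing there.

In both cases, the relevant one-sided limit of $B_*$ at zero exists and equals $G_*(0)$. Thus $B_*$ belongs to the class with index $\nu+1$, with split point $c_*$. For $c_*=0$ this is immediate.

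**Proof of (b).** Let $r=n_j$ and $n=n_\ell$. By reflection, it suffices to consider an accepted value $y>0$ of $T_j$. Condition (3) gives
$$x<y\sqrt{(r-1)/n}\quad\text{on }\mathcal L_\ell,\qquad x>y\sqrt{r/(n-1)}\quad\text{on }\mathcal R_\ell.$$
Put $M=\nu+d=n-2$. Taking the left average preserves the property of being non-decreasing on a left half-line. By (8), (11) and Lemma 3, it is therefore enough to prove two claims:

(i) $\pi_{\nu+1,d}(x,y)$ is non-decreasing for $x<y\sqrt{\nu/M}$.

(ii) $\pi_{\nu+1,d+2}(x,y)$ is non-increasing for $x>y\sqrt{(\nu+1)/(M+1)}$.

For (i), let $\tau=x/D$, which increases with $x$. Put $u=y\tau$ and $m_k=\mathbb E(u+W_d)_+^k$. Up to a factor free of $x$,
$$\pi_{\nu+1,d}(x,y)=(1+\tau^2)^{-(M-1)/2}\,m_\nu.$$
Both factors are non-decreasing for $\tau\le0$. For $\tau>0$, put
$$w=\frac{\tau^2}{1+\tau^2},\qquad g=\frac{\nu u\,m_{\nu-1}}{m_\nu}>0.$$
The derivative of $\ln\pi_{\nu+1,d}$ with respect to $\ln\tau$ is $g-(M-1)w$. We shall show that $g<Mw$ implies $x^2/y^2>\nu/M$.

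Integration by parts gives $\mathbb E[(1-W_d^2)F'(W_d)]=d\,\mathbb E[W_dF(W_d)]$; for $d=0$ both sides vanish. Taking $F(v)=(u+v)_+^\nu$ yields
$$Mm_{\nu+1}=(M+\nu)u\,m_\nu+\nu(1-u^2)m_{\nu-1}.$$
Substituting the Cauchy–Schwarz bound $m_{\nu+1}\ge m_\nu^2/m_{\nu-1}$ and rearranging gives
$$(\nu-g)(M-g)\le g^2/u^2.\tag{14}$$
From the definitions, we also have
$$\frac{x^2}{y^2}=w+\frac{w^2}{(1-w)u^2}.\tag{15}$$

Suppose that $g<Mw$. If $Mw\ge\nu$, then (15) gives $x^2/y^2>\nu/M$ at once. If $Mw<\nu$, then (14) gives
$$M^2w^2/u^2>(\nu-Mw)M(1-w),$$
and (15) yields the same conclusion. This proves (i).

For (ii), write $z=y\rho-x$ and $\omega=1-\rho^2-z^2$. Up to a factor free of $x$,
$$\pi_{\nu+1,d+2}(x,y)=\int_0^\infty\rho^\nu\omega_+^{d/2}\,d\rho.$$
We treat real $d>0$; the case $d=0$ follows by letting $d\downarrow0$. The integral is absolutely continuous in $x$ and vanishes for $x\ge\sqrt{1+y^2}$.

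For $0<x<\sqrt{1+y^2}$, let $\langle\cdot\rangle$ denote averaging with weight $\rho^\nu\omega^{d/2-1}$ over $\{\rho>0,\ \omega>0\}$. The derivative of the integral has the sign of $\langle z\rangle$. Integrating $\partial_\rho(\rho^{\nu+1}\omega_+^{d/2})$ and using $y\rho=x+z$, we obtain
$$\nu+1=(M+1)\langle\rho^2+z^2\rangle+d\,x\langle z\rangle.$$
If $\langle z\rangle>0$, then $\langle\rho\rangle>x/y$, and hence $\nu+1>(M+1)x^2/y^2$. This proves (ii).

**Proof of (c).** Let $\nu=n_\ell-1$ and $G=R_\nu B$. We may assume that $G$ has split point $x_0\ge0$. Then
$$\mathbb E_\theta B(T_\ell)=\mathbb E_\theta\,b(\bar X_{n_\ell}),\qquad\text{where }b(u)=\mathbb E\,G(u/\chi_{\nu+2}).$$
The function $b$ is non-decreasing for $u<0$. For $u>0$ it is unimodal, by (7) on the logarithmic scale.

If $x_0>0$, then $b(0-)=G(0-)\le G(0+)=b(0+)$. If $x_0=0$, then $b$ is non-increasing for $u>0$. In either case $b$ is unimodal on $\mathbb R$. A second application of (7) completes the proof. $\square$

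## Appendix E. Proof of Theorem 2

Let $\eta$ be the natural parameter and $V(\theta)$ the variance of one observation. Let $\mathbf n$ and $\hat\theta$ be the terminal sample size and estimate. Differentiating the likelihood twice at each stage gives
$$\frac{d^2}{d\eta^2}\Pr\{\text{Reject }\mathscr H_i\mid\theta\}=\mathbb E_\theta\Big[\mathbf n\big\{\mathbf n(\hat\theta-\theta)^2-V(\theta)\big\}\mathbf 1_{\{\text{Reject }\mathscr H_i\}}\Big].\tag{16}$$

Let $\theta\in\varTheta_i$. If a hypothesis of smaller index is accepted at stage $\ell$, then $\hat\theta\le f_{\ell,k}$ for some $k\le i$, and $\theta_k''\le\theta$. In case (I), this gives
$$\mathbf n(\hat\theta-\theta)^2/\sigma^2\ge\mathcal Z_{\beta_k}^2\ge1.$$
In case (II), the inequality $\ln t\le t-1$ gives $\mathscr K(z,\theta)\le(z-\theta)^2/V(\theta)$ for both distributions. Hence
$$\mathbf n(\hat\theta-\theta)^2/V(\theta)\ge\mathbf n\mathscr K(\hat\theta,\theta)\ge\mathbf n\mathscr K(\hat\theta,\theta_k'')\ge\ln(1/\beta_k)\ge1.$$
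Acceptance of a hypothesis of larger index is treated in the same way. Thus (16) is nonnegative, which proves (I) and (II).

For (III), choose $z\in(0,1)$ with $\Phi(-z)\le\alpha$, and let $\sigma=n_1=1$. For small $h>0$, take the indifference zones
$$(-1-z,-1),\qquad(-2h,-h),\qquad(h,2h),\qquad(1,1+z).$$
Set $\beta_1=\alpha_4=\Phi(-L)$ with $L$ large, and set all other levels equal to $\Phi(-z)$. Then $\varTheta_2=[-h,h]$. Up to endpoints, the first stage rejects $\mathscr H_2$ on
$$E=\{h+z<|x|<1\}\cup\{|x|>1+L\}.$$

The probability of $E$ is an even function of $\theta$, with second derivative
$$\int_E\{(x-\theta)^2-1\}\,\phi(x-\theta)\,dx.$$
This is negative when $h=\theta=0$ and $L=\infty$. By continuity, it is negative throughout $[-h,h]$ for small $h$ and large $L$. The first-stage risk is therefore strictly larger at $0$ than at $\pm h$.

As $n_2\to\infty$, the second-stage acceptance interval for $\mathscr H_2$ tends to $(-3h/2,3h/2]$. The second-stage risk at $0$ and $\pm h$ thus tends to zero, which proves (III). $\square$

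## Appendix F. Proof of Theorem 3

**(I)** Let $\sigma=n_1=1$, $J_1=\mathbb R$ and $J_2=[0,1]$. Accept at the first stage whenever $X_1\in I_1=[-\varepsilon,0]$. As $n_2\to\infty$, the OC function tends to $\Phi(-\theta)-\Phi(-\varepsilon-\theta)$ for $\theta<0$, and to $1$ for $0<\theta<1$. Hence, for large $n_2$,
$$\mathrm{OC}(-\varepsilon/4)<\min\{\mathrm{OC}(-\varepsilon/2),\ \mathrm{OC}(1/2)\}.$$

**(II)** Take $n_1=2$. In polar coordinates, the likelihood of the observation $\hat\theta_1=1$ is proportional to
$$e^{-\theta^2}\int_0^\infty u\,e^{-u^2/2+\theta u}\,du.$$
Its logarithmic derivative at $\theta=1$ is $-2+\langle u\rangle$, where the average has weight $ue^{-u^2/2+u}$. Integration by parts gives $\langle u^2\rangle=2+\langle u\rangle$. Since $\langle u\rangle^2<\langle u^2\rangle$, we get $\langle u\rangle<2$.

Thus, for small $\varepsilon$, the probability that $\hat\theta_1\in I_1=[1,1+\varepsilon]$ is strictly decreasing in $\theta$ near $1$. Accept on this event, and take $J_1=\mathbb R$ and $J_2=[1,2]$. Condition (2) holds. As $n_2\to\infty$, the OC function tends to that probability for $\theta<1$ and to $1$ for $1<\theta<2$. It is therefore not unimodal for large $n_2$.

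**(III)** Give the points $0,2,3,5$ probabilities proportional to $1,t^2,100t^3,t^5$, where $t>0$. The mean increases with $t$. Take $n_1=1$, $n_2=2$, $J_1=(3,\infty)$ and $J_2=(-\infty,4)$. The test accepts exactly when $X_1=5$ and $X_2\in\{0,2\}$, so
$$\mathrm{OC}=\frac{t+t^{-1}}{(100+t^{-3}+t^{-1}+t^2)^2}.$$
At $t=\tfrac12,1,2$, the values of $10^4\,\mathrm{OC}$ are $2.05\ldots$, $1.88\ldots$ and $2.28\ldots$, respectively.

**(IV)** By reflection, assume that $w_2>w_0$. Choose $h>0$ with $(w_0+w_2)\Phi(-h)<w_0$. Take $\sigma=n_1=1$, $J_1=J_2=[-h,h]$ and $I_1=\emptyset$. As $n_2\to\infty$, the weighted rejection probability tends, for $\theta<-h$, to
$$w_0+(w_2-w_0)\Phi(\theta-h).$$
This is strictly increasing and exceeds $w_0$. At $\theta=0$, the limit is $(w_0+w_2)\Phi(-h)<w_0$. For large $n_2$, the weighted probability at $-h-1$ therefore exceeds its values at both $-h-2$ and $0$. Its negative is not unimodal. $\square$
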